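\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\def\X{{\bf X}}
\def\A{{\bf A}}
\def\MM{\mathsf{M}}
\def\NN{\mathsf{N}}
\def\RR{\mathsf{R}}
\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\newcommand{\pf}[1]{\par\medskip\noindent\textit{Proof#1.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{One mixture for all initial states in Markov decision processes with a cemetery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In a Markov decision process with total costs, a randomized stationary strategy can often be replaced by a mixture of deterministic stationary strategies. For Borel models, the known mixtures depend on the initial state. We ask whether one mixture can serve all initial states. First, in every absorbing Borel model, one mixture reproduces the occupation measures from all initial states within $\eps$ in total variation. A one-sided version holds in every model, provided that the given strategy has finite occupation measures. Second, we find the weakest condition on the null sets of the occupation measures that allows $\eps=0$: it is the existence of a certain countable Borel colouring of the states. Third, if the expected lifetime is at most $L$ and there are $J+1$ costs with values in $[0,1]$, then $N(L,J,\eps)$ deterministic stationary strategies reproduce the total costs from all initial states within $\eps$, whatever the state and action spaces are. Here $\eps=0$ can be impossible even for infinite mixtures in a semicontinuous discounted model. The positive results need no continuity or compactness.

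\bigskip
\noindent\textbf{Keywords.} Markov decision process, Total cost, Occupation measure, Mixture, Splitting, Borel colouring

\bigskip
\noindent\textbf{AMS 2020 subject classification:} Primary 90C40; Secondary 60J05, 03E15

\section{Introduction}

The replacement of repeated randomization by a single initial lottery is an old theme in game theory \cite{Aum}. For Markov decision processes (MDPs), every Markov strategy is a mixture of deterministic Markov strategies, see \cite{Fei96}. For stationary strategies the corresponding statement about trajectories is false, since a state can be visited twice. It can still hold for occupation measures, and this is one of the main conclusions of the convex analytic approach \cite{Alt,Bor}.

For Borel models the following is known. Feinberg and Rothblum \cite{FR} characterized when a stationary strategy can be split at one state, and gave sufficient conditions for splitting it on the whole state space. Piunovskiy and Zhang \cite{PZ} studied models with a cemetery in which some occupation measures may be infinite. They showed that the extreme finite occupation measures come from deterministic stationary strategies. For semicontinuous models in which infinite occupation measures have an infinite cost, they deduced that a mixture of $J+1$ such strategies solves a problem with $J$ constraints. Dufour and Prieto-Rumeau \cite[Theorem 4.4]{DP2} proved, without continuity assumptions, that in a uniformly absorbing model any $d$ bounded criteria are matched by a mixture of $d+1$ deterministic stationary strategies. For atomless models see \cite{FP,DP1}. In all these theorems the initial state, or distribution, is fixed before the mixture is chosen.

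A stationary strategy $\sigma$, however, is a feedback rule that can be started anywhere, and it has a whole family of occupation measures $\MM^\sigma_x$, $x\in\X$. The proof of the first theorem of \cite{PZ} already uses this family. We therefore ask whether the mixture can be chosen before the initial state:
\begin{quote}
Is there a random deterministic stationary strategy $\varphi$ such that $\E\,\MM^\varphi_x=\MM^\sigma_x$ for all $x\in\X$?
\end{quote}
This is what is needed when a memoryless controller has to be installed before its starting point is known. For a finite discounted model the answer is positive, because one can split at one state after another; for value functions this is Corollary 1 of Dadashi et al.\ \cite{Dad}. We know of no answer for Borel models. Uncountably many states cannot be treated one at a time, and there are infinitely many equalities to satisfy, so Carath\'eodory's theorem does not apply.

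We obtain three results. Theorem \ref{T1} says that in absorbing models the answer is always positive up to an arbitrarily small error in total variation, uniformly in $x$. The expected lifetimes need not be bounded. In models that are not absorbing, as in \cite{PZ}, one mixture is at least as good as $\sigma$, up to $\eps$, for all initial states and all costs below a given weight function.

Theorem \ref{T2} determines when the error can be removed. It suffices that the states have a countable Borel colouring such that no state leads to another state of the same colour, and no weaker condition on null sets suffices. Thus the answer is positive for all countable absorbing models, and can be negative for atomless ones. For a fixed initial distribution, by contrast, atomless models are the easiest to derandomize \cite{FP}.

Theorem \ref{T3} is the counterpart of the bound $J+1$. For bounded lifetimes and finitely many bounded costs, a finite mixture serves all initial states within $\eps$, and its size does not depend on the state space, the action space or the transition law. Theorem \ref{T4} shows that neither the error nor the restriction to finitely many costs can be dropped.

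Several ideas come from other works. The reweighting of actions at a single state is that of \cite{FR}. The obstruction in Theorem \ref{T2} is related to the classical fact that a jointly measurable process cannot have a continuum of independent nondegenerate values \cite{Doob}. Borel colourings, and the shift used in Theorem \ref{T4}(a), come from \cite{KST}. The chain of partitions in the proof of Theorem \ref{T3} follows the pattern of the regularity lemma \cite{Sz}. For one criterion, the comparison of randomized and deterministic stationary strategies in Borel models is due to Feinberg \cite{Fei92}.

Section \ref{s2} describes the model, and Section \ref{s3} contains auxiliary statements. Section \ref{s4} deals with occupation measures and Section \ref{s5} with finite mixtures. Section \ref{s6} concludes. Lemmas and theorems are proved in the appendix.

\section{Description of the model}\label{s2}

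The model consists of nonempty Borel spaces $\X$ and $\A$ of states and actions, and a substochastic kernel $p(dy|x,a)$ from $\X\times\A$ to $\X$. The missing mass $p(\{\Delta\}|x,a)$ goes to the absorbing cemetery $\Delta$. There all functions vanish and a fixed action $\hat a$ is used. Strategies are Borel measurable, and may be randomized and history dependent. A strategy $\pi$ and an initial state $x$ determine the law $\PP^\pi_x$ of $X_0,A_1,X_1,\dots$, with expectation $\EE^\pi_x$. The occupation measure on $\X\times\A$ and the total cost are
\[
\MM^\pi_x(\cdot):=\sum_{n\ge0}\PP^\pi_x\big((X_n,A_{n+1})\in\cdot\,\big),\qquad V^\pi_r(x):=\int r\,d\MM^\pi_x .
\]
A stationary strategy is a stochastic kernel $\pi(da|x)$, and a deterministic stationary strategy is a Borel map $\X\to\A$. For stationary $\pi$ we put
\[
P_\pi(x,\cdot):=\int p(\cdot|x,a)\pi(da|x),\qquad G_\pi(x,\cdot):=\sum_{n\ge0}P^n_\pi(x,\cdot)=\MM^\pi_x(\cdot\times\A).
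\]

A \emph{weight} is a Borel function $w:\X\times\A\to[1,\infty)$. We write $\|\nu\|_w:=\int w\,d|\nu|$ and $W_w(x):=\sup_\pi V^\pi_w(x)$, the supremum being over all strategies. The MDP is \emph{absorbing} if $W_1(x)<\infty$ for every $x$. It is \emph{discounted} if $\sup_{x,a}p(\X|x,a)<1$.

\begin{definition}[Mixture]
A mixture is a probability space $(\Xi,{\cal F},\mathbb P)$ together with a jointly measurable map $\varphi:\Xi\times\X\to\A$. We regard $\varphi$ as a random deterministic stationary strategy and write $\E$ for the expectation over $\Xi$. The mixture is finite (countable) if $\Xi$ is finite (countable).
\end{definition}

Drawing $\varphi$ and then following it from $x$ gives the occupation measure $\E\,\MM^\varphi_x$. The strategy to be reproduced will always be stationary. Some such restriction is necessary: if two initial states lead directly to a third one, a general strategy can act there according to its origin, and a mixture cannot.

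\section{Preliminaries}\label{s3}

We begin with known facts.

\begin{proposition}\label{P1}
\begin{itemize}
\item[(a)] The measures $\mu=\MM^\pi_x$ and $\mu=\E\,\MM^\varphi_x$ satisfy
\begin{equation}\label{flow}
\mu(\Gamma\times\A)=\delta_x(\Gamma)+\int p(\Gamma|y,a)\,\mu(dy\times da),\qquad\Gamma\in{\cal B}(\X).
\end{equation}
\item[(b)] Let $\pi$ be stationary and $C$ Borel. Let $H(x,\cdot)$ be the subprobability law of the state at the first time $n\ge0$ with $X_n\in C$, and $\MM^0_x$ the occupation measure before that time. Then $H\le G_\pi$, and every stationary $\pi'$ equal to $\pi$ off $C$ satisfies
\begin{equation}\label{entr}
\MM^{\pi'}_x=\MM^0_x+\int_CH(x,dy)\,\MM^{\pi'}_y .
\end{equation}
\end{itemize}
\end{proposition}
\pf{} For (a), condition on the preceding step. Part (b) is the strong Markov property. \qed

\begin{proposition}\label{P2}
\begin{itemize}
\item[(a)] If $W_w$ is finite everywhere, it has a finite Borel majorant.
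\item[(b)] Let $B\subseteq\X$ and $E\subseteq B\times\A$ be Borel. If a stochastic kernel $\sigma$ satisfies $\sigma(E_x|x)>0$ for all $x\in B$, then $E$ contains the graph of a Borel map $B\to\A$.
\item[(c)] For every Borel map with finitely many values on the space of infinite subsets of $\mathbb N$, there is an infinite set on whose infinite subsets the map is constant.
\end{itemize}
\end{proposition}
\pf{} (a) The sets $\{W_w>m\}$, $m\in\mathbb N$, are analytic \cite[Corollary 9.4.1]{BS} and have empty intersection. By Novikov's separation theorem \cite[Theorem 28.5]{Kec}, they are contained in Borel sets $B_m$ with empty intersection. Take $\min\{m:x\notin B_m\}$. Part (b) is the theorem of Blackwell and Ryll-Nardzewski, see \cite[Corollary 18.7]{Kec}. Part (c) is the theorem of Galvin and Prikry \cite{GP}. \qed

Any stochastic kernel $\kappa(da|z)$ from a measurable space to $\A$ has a \emph{representation}: a jointly measurable map $\psi_u(z)$ whose law is $\kappa(\cdot|z)$ when $u$ is uniform on $[0,1]$, see \cite[Lemma 3.22]{Kal}. Below, strategies and sets often depend measurably on earlier lotteries. By the Ionescu Tulcea theorem, so do all the probabilities and occupation measures built from them. Representations are always taken jointly measurable in these parameters.

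\begin{lemma}\label{L1}
\begin{itemize}
\item[(a)] Let $\pi,\pi_1,\pi_2,\dots$ be stationary, with $\pi_k=\pi$ outside Borel sets $Y_k\downarrow\emptyset$. Then $V^\pi_r(x)\le\liminf_kV^{\pi_k}_r(x)$ for all $x$ and all $r\ge0$. If $\MM^\pi_x$ is finite, then $\PP^{\pi_k}_x\to\PP^\pi_x$ in total variation.
\item[(b)] In an absorbing MDP, two finite solutions $\mu\le\nu$ of (\ref{flow}) with the same $x$ are equal.
\end{itemize}
\end{lemma}

Next we describe the basic operation. Fix a stationary $\pi$ and a Borel set $C$, and let
\[
q^\pi(y,C):=\PP^\pi_y(X_n\in C\setminus\{y\}\mbox{ for some }n).
\]
Let $T:=\inf\{n\ge1:X_n\in C\}$. Let $\PP_{y,a}$ be the law of the process that starts at $y\in C$ with the action $a$ and then follows $\pi$. Its part before $T$ is called an \emph{excursion}. Put
\[
s(y,a):=\PP_{y,a}(T<\infty,X_T=y),\qquad\bar s(y):=\int s(y,a)\pi(da|y).
\]
When $s(y,a)<1$, put
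\[
\NN_{y,a}(\cdot):=\frac{\EE_{y,a}\sum_{n<T}I\{(X_n,A_{n+1})\in\cdot\}}{1-s(y,a)},\qquad
\RR_{y,a}(\Gamma):=\frac{\PP_{y,a}(T<\infty,X_T\in\Gamma\setminus\{y\})}{1-s(y,a)} .
\]
Finally, define the reweighted kernel
\begin{equation}\label{tilt}
\tilde\pi(da|y):=\frac{1-s(y,a)}{1-\bar s(y)}\,\pi(da|y),
\end{equation}
with $\tilde\pi(\cdot|y):=\pi(\cdot|y)$ if $\bar s(y)=1$.

\begin{lemma}\label{L2}
Let $y\in C$.
\begin{itemize}
\item[(a)] If $\MM^\pi_y$ is finite, then $\bar s(y)<1$, $\int\RR_{y,a}(C)\tilde\pi(da|y)=q^\pi(y,C)$, and
\[
\MM^\pi_y\ge\int\Big[\NN_{y,a}+\int_C\RR_{y,a}(dz)\MM^\pi_z\Big]\tilde\pi(da|y).
\]
Equality holds if $s(y,a)<1$ for all $a$.
\item[(b)] Let $\pi'$ equal $\pi$ off $C$ and be given by a Borel map $\psi$ on $C$. If $s(y,\psi(y))<1$, then
\[
\MM^{\pi'}_y=\NN_{y,\psi(y)}+\int_C\RR_{y,\psi(y)}(dz)\MM^{\pi'}_z .
\]
If $s(z,\psi(z))<1$ for all $z\in C$, then $\MM^{\pi'}_y=\sum_{i\ge0}(\RR_\psi^i\NN_\psi)(y)$, where $\RR_\psi$ and $\NN_\psi$ are the kernels $z\mapsto\RR_{z,\psi(z)}$ and $z\mapsto\NN_{z,\psi(z)}$.
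\end{itemize}
\end{lemma}

\section{Occupation measures from all initial states}\label{s4}

The randomization can be removed on a whole set at once, with a small error, if distinct points of the set rarely lead to each other. Put $\theta_m:=1/(384m^6)$.

\begin{lemma}\label{L3}
Let $\pi$ be stationary with $V^\pi_w$ finite everywhere, and let $m\ge2$. Suppose that $V^\pi_w(y)\le m$ and $q^\pi(y,C)\le\theta_m$ for all $y$ in a Borel set $C$. Then there are stationary strategies $\pi_u$, depending measurably on $u\in[0,1]$, deterministic on $C$ and equal to $\pi$ off $C$, such that each $V^{\pi_u}_w$ is finite everywhere and
\begin{equation}\label{step}
\Big\|\Big(\int_0^1\MM^{\pi_u}_x\,du-\MM^\pi_x\Big)^+\Big\|_w\le\frac{G_\pi(x,C)}{m},\qquad x\in\X .
\end{equation}
If $W_w\le m$ on $C$, then (\ref{step}) holds without taking the positive part.
\end{lemma}

The difficulty is that every application of this lemma changes the strategy, and hence the sets to which the lemma applies. In the proof of the next theorem these sets are chosen adaptively.

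\begin{theorem}\label{T1}
Let $w$ be a weight, $\sigma$ a stationary strategy with $V^\sigma_w(x)<\infty$ for all $x$, and $\eps>0$.
\begin{itemize}
\item[(a)] There is a mixture $\varphi$ such that
\[
\E\,V^\varphi_r(x)\le V^\sigma_r(x)+\eps\quad\mbox{for all $x\in\X$ and all Borel $r$ with }0\le r\le w .
\]
\item[(b)] If $W_w(x)<\infty$ for all $x$, there is a mixture $\varphi$ such that
\[
\sup_{x\in\X}\big\|\E\,\MM^\varphi_x-\MM^\sigma_x\big\|_w\le\eps .
\]
\end{itemize}
\end{theorem}

For $w=1$, part (a) assumes only that the occupation measures of $\sigma$ are finite, and part (b) covers every stationary strategy in every absorbing MDP. Absorption cannot be omitted in (b). Indeed, take one state with the actions `stay' and `go to $\Delta$'. Under a mixture, the expected number of stays is $0$ or $\infty$.

We turn to the case $\eps=0$.

\begin{definition}[Colourable kernel]
A substochastic kernel $Q$ on $\X$ is colourable if $\X$ has a partition into countably many Borel cells $C_1,C_2,\dots$ such that $Q^n(y,C_k\setminus\{y\})=0$ for all $n$, all $k$ and all $y\in C_k$.
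\end{definition}

This property depends only on the null sets of the measures $\sum_{n\ge0}Q^n(y,\cdot)$. It holds if $\X$ is countable, or if the state contains a clock. It fails if $Q(y,\cdot)$ is the Lebesgue measure on $[0,1]$, because some cell has positive measure. By Poincar\'e recurrence, it also fails for an irrational rotation of the circle.

\begin{theorem}\label{T2}
\begin{itemize}
\item[(a)] Let $\sigma$ be stationary, with all $\MM^\sigma_x$ finite and $P_\sigma$ colourable. Then there is a mixture with
\begin{equation}\label{exact}
\E\,\MM^\varphi_x\le\MM^\sigma_x\quad\mbox{for all }x\in\X .
\end{equation}
If the MDP is absorbing, then (\ref{exact}) is an equality.
\item[(b)] Let $Q$ be any substochastic kernel on $\X$ that is not colourable. Then there are a discounted MDP on $\X$ with two actions and a stationary $\sigma$ such that $G_\sigma(x,\cdot)$ and $\sum_{n\ge0}Q^n(x,\cdot)$ have the same null sets for every $x$, and no mixture satisfies (\ref{exact}).
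\end{itemize}
\end{theorem}

Part (b) says that colourability is the weakest sufficient condition expressible through these null sets. An individual model may admit an exact mixture for another reason, for instance because the actions do not affect the transitions.

All our counterexamples have the following form. Given a kernel $P$ on $\X$ with $P(x,\X)\le1/2$, its \emph{stopping model} has $\A=\{0,1\}$ and $p(dy|x,a)=aP(x,dy)$. The strategy $\sigma$ tosses a fair coin at every state. For a bounded Borel function $h$ put $r_h(x,a):=(2a-1)h(x)$, so that $V^\sigma_{r_h}\equiv0$. For a deterministic stationary $\varphi$ put
\[
g:=2\varphi-1,\qquad K_\varphi:=PG_\varphi=\sum_{n\ge0}P(\varphi P)^n,
\]
where $\varphi$ acts by multiplication.

\begin{lemma}\label{L4}
In a stopping model, if a mixture satisfies $\E\,V^\varphi_{r_h}\equiv0$, then $\E[g(x)K_\varphi(gh)(x)]=0$ at every $x$ with $h(x)=0$.
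\end{lemma}

\section{Finite mixtures}\label{s5}

In this section there are finitely many costs, as in a constrained problem, and $W_1\le L$ for an integer $L\ge1$. This includes all discounted models with discount factor at most $1-1/L$.

\begin{theorem}\label{T3}
For all $L$, $J$ and $\eps>0$ there is an integer $N=N(L,J,\eps)$ with the following property. Consider any MDP with $W_1\le L$, any Borel costs $r_0,\dots,r_J$ with values in $[0,1]$, and any stationary strategy $\sigma$. Then there are deterministic stationary strategies $\varphi_1,\dots,\varphi_N$ such that
\[
\Big|\frac1N\sum_{l=1}^NV^{\varphi_l}_{r_j}(x)-V^\sigma_{r_j}(x)\Big|\le\eps\quad\mbox{for all }x\in\X,\ j=0,\dots,J .
\]
\end{theorem}

In particular, suppose that constraints on these costs are imposed at an arbitrary family of initial distributions. If a stationary strategy satisfies them, then a mixture of $N$ deterministic stationary strategies satisfies them within $\eps$, however large the family is.

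The proof first reduces the model to finitely many actions. In such a model, put
\[
v_B(x):=\sup_\pi\PP^\pi_x(X_t\in B\mbox{ for some }t\ge0)
\]
for a Borel set $B$. This is the increasing limit of the iterates of $v\mapsto\max\{1_B,\max_a\int v(y)p(dy|\cdot,a)\}$ started from $1_B$. Hence $v_B$ is Borel, and $v_B(X_t)$ is a supermartingale under every strategy. The next lemma treats a group of similar states as if it were one state.

\begin{lemma}\label{L5}
Let $\A=\{1,\dots,n\}$ and $W_1\le L$. Let $\pi$ be stationary, $C$ Borel, $d\ge2$ an integer, and $f_0,\dots,f_{J+1}$ Borel costs with values in $[0,1]$. Then there are a Borel partition of $C$ into at most $b:=n^d(2dL+1)^{n(J+2)}$ parts and stationary strategies $\pi_{i,u}$, $1\le i,u\le d$, with the following properties. Here $C'(y)$ is the part containing $y$.
\begin{itemize}
\item[(a)] Each $\pi_{i,u}$ equals $\pi$ off $C$, and is deterministic at every $y\in C$ with $v_{C\setminus C'(y)}(y)\le d^{-d}$.
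\item[(b)] For all $x\in\X$ and $f\in\{f_0,\dots,f_{J+1}\}$,
\[
\Big|\frac1{d^2}\sum_{i,u}V^{\pi_{i,u}}_f(x)-V^\pi_f(x)\Big|\le\frac{(n+4)L^2}{d}\,G_\pi(x,C).
\]
\end{itemize}
\end{lemma}

Theorem \ref{T3} cannot be extended to all costs at once, nor to $\eps=0$.

\begin{theorem}\label{T4}
\begin{itemize}
\item[(a)] There is a stopping model in which every countable mixture satisfies
$\sup_x\|\E\,\MM^\varphi_x-\MM^\sigma_x\|_1\ge1/8$.
\item[(b)] There is a stopping model with a compact state space, a weakly continuous transition kernel and continuous costs $r_0,\dots,r_{11}$ with values in $[0,1]$, in which no mixture, finite or not, satisfies $\E\,V^\varphi_{r_j}(x)\le V^\sigma_{r_j}(x)$ for all $x$ and $j$.
\end{itemize}
\end{theorem}

The model in (b) is semicontinuous and discounted. So, by \cite[Theorem 2]{PZ}, for each single initial state the twelve inequalities are satisfied by a mixture of twelve deterministic stationary strategies.

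\section{Conclusion}\label{s6}

In an absorbing Borel MDP, the lottery that replaces a stationary strategy can be drawn before the initial state is known, at the price of an arbitrarily small error. The error disappears for colourable kernels and cannot be avoided in general. For bounded lifetimes and finitely many bounded costs, the lottery needs only a bounded number of outcomes. Our bound on $N(L,J,\eps)$ is a tower of exponentials, and we do not know the true order of growth.

\section{Appendix}

\pf{ of Lemma \ref{L1}} (a) Let $T_k$ be the first entrance time to $Y_k$. Then $T_k\uparrow\infty$ on every trajectory, and the laws $\PP^{\pi_k}_x$ and $\PP^\pi_x$ agree until $T_k$. Thus
\[
V^{\pi_k}_r(x)\ge\EE^\pi_x\sum_{n<T_k}r(X_n,A_{n+1})\uparrow V^\pi_r(x).
\]
If $\MM^\pi_x$ is finite, the trajectory contains finitely many states $\PP^\pi_x$-a.s. Hence $\PP^\pi_x(T_k<\infty)\to0$, which gives the convergence in total variation.

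(b) Disintegrate $\nu-\mu=\xi(dy)\pi(da|y)$. By (\ref{flow}), $\xi=\xi P_\pi$. Since $G_\pi(y,\X)<\infty$ for all $y$, dominated convergence gives $\xi(\X)=\int P^n_\pi(y,\X)\xi(dy)\to0$. \qed

\pf{ of Lemma \ref{L2}} (a) Let $\NN'_{y,a}$ and $\RR'_{y,a}$ be the numerators of $\NN_{y,a}$ and $\RR_{y,a}$. Apply the strong Markov property at $T$ and subtract the finite measure $\bar s(y)\MM^\pi_y$. This gives
\[
(1-\bar s(y))\MM^\pi_y=\int\Big[\NN'_{y,a}+\int_C\RR'_{y,a}(dz)\MM^\pi_z\Big]\pi(da|y).
\]
The right-hand side is nonzero, so $\bar s(y)<1$. Dividing by $1-\bar s(y)$ and discarding the actions with $s(y,a)=1$, we obtain the assertions about $\MM^\pi_y$. In the same way, $(1-\bar s(y))q^\pi(y,C)=\int\RR'_{y,a}(C)\pi(da|y)$, and $\RR'_{y,a}=0$ when $s(y,a)=1$.

(b) Sum over the number of consecutive returns to $y$. This shows that, under $\pi'$, the measure $\NN_{y,\psi(y)}$ is the occupation measure before the first entrance to $C\setminus\{y\}$, and $\RR_{y,\psi(y)}$ is the entrance distribution. The first formula follows. For the series, cut the trajectory whenever it visits a point of $C$ different from the last visited point of $C$. \qed

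\pf{ of Lemma \ref{L3}} Put $\lambda:=8m^2$ and $\theta:=\theta_m=1/(6\lambda^2m^2)$. For $y\in C$ let
\[
E(y):=\{a:\ s(y,a)<1,\ \|\NN_{y,a}\|_w\le\lambda m,\ \RR_{y,a}(C)\le\lambda\theta\}.
\]
By Lemma \ref{L2}(a) and Markov's inequality, $\tilde\pi(E(y)|y)\ge1-2/\lambda$. Let $\hat\pi(\cdot|y)$ be $\tilde\pi(\cdot|y)$ conditioned on $E(y)$, and let $\psi_u(y)$ be a representation of $\hat\pi$. Where $\psi_u(y)\notin E(y)$, replace it by a Borel selector of $E(y)$, which exists by Proposition \ref{P2}(b). This does not change its law. (When the data depend on finitely many earlier uniform variables, apply that proposition on the product space.) Let $\pi_u$ use $\psi_u$ on $C$ and $\pi$ elsewhere.

Since $\lambda\theta\le1/2$, the series in Lemma \ref{L2}(b) gives
\begin{equation}\label{a1}
\|\MM^{\pi_u}_y-\NN_{y,\psi_u(y)}\|_w\le2\lambda^2m\theta=\frac1{3m},\qquad y\in C .
\end{equation}
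So $V^{\pi_u}_w$ is bounded on $C$, and by (\ref{entr}) it is finite everywhere. By Lemma \ref{L2}(a),
\[
\int\NN_{y,a}\hat\pi(da|y)\le(1-2/\lambda)^{-1}\MM^\pi_y\le(1+4/\lambda)\MM^\pi_y .
\]
Therefore the positive part of $\int\MM^{\pi_u}_ydu-\MM^\pi_y$ has norm at most $1/(3m)+4m/\lambda\le1/m$ for $y\in C$. Now (\ref{step}) follows from (\ref{entr}) and $H\le G_\pi$.

Suppose that $W_w\le m$ on $C$. Considering the strategy that uses the action $a$ throughout $C$, we see that $s(y,a)<1$ and $\|\NN_{y,a}\|_w\le m$ for all $y\in C$ and all $a$. Hence
\[
\Big\|\int\NN_{y,a}(\hat\pi-\tilde\pi)(da|y)\Big\|_w\le\frac{4m}\lambda=\frac1{2m},\qquad
\Big\|\MM^\pi_y-\int\NN_{y,a}\tilde\pi(da|y)\Big\|_w\le m\theta\le\frac1{6m},
\]
the second bound by the equality in Lemma \ref{L2}(a). Together with (\ref{a1}), these bound the full norm by $1/m$ on $C$, and we conclude as before. \qed

\pf{ of Theorem \ref{T1}} Let $B_i:=\{V^\sigma_w\le i\}$. By (\ref{entr}), $G_\sigma(x,B_i)\le i$ for all $x$. So the function
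\[
\eta:=\tfrac12\min\{\eps,1\}\sum_{i\ge1}2^{-i}i^{-1}1_{B_i}
\]
satisfies $0<\eta\le1/2$ and $G_\sigma\eta\le\eps/2$. In case (b), use Proposition \ref{P2}(a) to decrease $\eta$, keeping it Borel and positive, so that also $\eta\le1/W_w$.

Fix a countable base of the topology of $\X$. Let the sequence $(O_k,m_k)_{k\ge1}$ list, infinitely often, every pair consisting of a basic set and an integer $m\ge2$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. We write $\E_j$ for the integral over $U_{j+1},U_{j+2},\dots$ with $U_1,\dots,U_j$ fixed.

Start with $\sigma_0:=\sigma$ and the set of untreated states $Z_0:=\X$. At stage $k\ge1$ put
\[
C_k:=\big\{y\in Z_{k-1}\cap O_k:\ \eta(y)\ge1/m_k,\ V^{\sigma_{k-1}}_w(y)\le m_k,\ q^{\sigma_{k-1}}(y,O_k)\le\theta_{m_k}\big\}
\]
and $Z_k:=Z_{k-1}\setminus C_k$. Apply Lemma \ref{L3} to $\sigma_{k-1}$, $C_k$ and $m_k$, and let $\sigma_k$ be the strategy corresponding to $u=U_k$. The sets $C_k$ and $Z_k$ depend only on $U_1,\dots,U_{k-1}$.

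The strategy changes at most once at each state. So there is a limit strategy $\sigma_\infty$, which is deterministic outside $Z_\infty:=\bigcap_kZ_k$. It agrees with $\sigma_k$ outside the sets $Z_k\setminus Z_\infty\downarrow\emptyset$, so Lemma \ref{L1}(a) applies. Let $\varphi$ equal $\sigma_\infty$ outside $Z_\infty$ and $\hat a$ on $Z_\infty$.

\underline{Step 1.} We show that the errors are summable. Fix $x$ and put $b_k:=G_{\sigma_{k-1}}(\eta1_{C_k})(x)$. Since $\eta\ge1/m_k$ on $C_k$, (\ref{step}) gives
\begin{equation}\label{b1}
\E_{k-1}V^{\sigma_k}_r(x)\le V^{\sigma_{k-1}}_r(x)+b_k
\end{equation}
for every $0\le r\le w$, where $r$ may depend on $U_1,\dots,U_{k-1}$.

Fix $j\ge0$ and $U_1,\dots,U_j$. For $k\ge j$ let $z_k:=\E_jG_{\sigma_k}(\eta1_{Z_k})(x)$. Then $z_j<\infty$ and $\E_jb_k\le z_{k-1}$ for $k>j$. Taking $r=2\eta1_{Z_k}$ in (\ref{b1}), we get
\[
z_k\le(z_{k-1}-\E_jb_k)+\tfrac12\E_jb_k,\qquad k>j .
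\]
Consequently
\begin{equation}\label{b2}
\sum_{k>j}\E_jb_k\le2z_j<\infty,\qquad\mbox{and in particular}\qquad\sum_{k\ge1}\E\,b_k\le2G_\sigma\eta(x)\le\eps .
\end{equation}

\underline{Step 2.} Fix $j$, $U_1,\dots,U_j$ and $y\in\X$. We show that $y\notin Z_\infty$ for almost all $(U_k)_{k>j}$.

Apply Step 1 with $x=y$ and $r=w$. The sequence $V^{\sigma_k}_w(y)+\E_k\sum_{l>k}b_l$, $k\ge j$, is a nonnegative supermartingale with a finite initial value. Hence $\sup_kV^{\sigma_k}_w(y)<\infty$ almost surely. Fix such an outcome, and an integer $m\ge2$ larger than this supremum and than $1/\eta(y)$.

By Lemma \ref{L1}(a), $\MM^{\sigma_\infty}_y$ is finite. So the trajectory contains finitely many states $\PP^{\sigma_\infty}_y$-a.s., and $q^{\sigma_\infty}(y,O)<\theta_m$ for a sufficiently small basic neighbourhood $O$ of $y$. By Lemma \ref{L1}(a) again, $q^{\sigma_{k-1}}(y,O)<\theta_m$ for all large $k$. One of these $k$ has $(O_k,m_k)=(O,m)$. For this $k$, either $y\notin Z_{k-1}$ or $y\in C_k$.

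\underline{Step 3.} We show that, for each $x$, $\MM^\varphi_x=\MM^{\sigma_\infty}_x$ almost surely. This needs an argument because the states visited depend on the lotteries.

Let $H_j(x,\cdot)$ be the distribution of the first entrance to $Z_j$ under $\sigma_\infty$. Since $\sigma_\infty=\sigma_j$ off $Z_j$, it depends only on $U_1,\dots,U_j$. By Step 2 and Fubini's theorem, $H_j(x,Z_\infty)=0$ almost surely. If a trajectory reaches $Z_\infty$, the finitely many states that it visits beforehand lie outside $Z_j$ for large $j$. Thus
\[
\PP^{\sigma_\infty}_x(X_n\in Z_\infty\mbox{ for some }n)\le\sum_jH_j(x,Z_\infty)=0\quad\mbox{almost surely},
\]
and the claim follows.

\underline{Step 4.} By Step 3, Lemma \ref{L1}(a) and Fatou's lemma,
\begin{equation}\label{b3}
\E\,V^\varphi_r(x)\le\liminf_k\E\,V^{\sigma_k}_r(x)\qquad\mbox{for all }r\ge0 .
\end{equation}
With (\ref{b1}) and (\ref{b2}), this proves (a).

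In case (b), $W_w\le1/\eta\le m_k$ on $C_k$. Lemma \ref{L3} then gives $\|\E\,\MM^{\sigma_k}_x-\E\,\MM^{\sigma_{k-1}}_x\|_w\le\E\,b_k$. By (\ref{b2}), $\E\,\MM^{\sigma_k}_x$ converges in norm to a finite measure $\nu$ with $\|\nu-\MM^\sigma_x\|_w\le\eps$. This measure satisfies (\ref{flow}), and $\E\,\MM^\varphi_x\le\nu$ by (\ref{b3}). Lemma \ref{L1}(b) gives $\E\,\MM^\varphi_x=\nu$. \qed

\pf{ of Lemma \ref{L4}} The random variable $K_\varphi(gh)(x)=PV^\varphi_{r_h}(x)$ has mean zero. Also $V^\varphi_{r_h}=gh+\varphi K_\varphi(gh)$, so $\varphi(x)K_\varphi(gh)(x)$ has mean zero when $h(x)=0$. It remains to recall that $g=2\varphi-1$. \qed

\pf{ of Theorem \ref{T2}} (a) Let $C_1,C_2,\dots$ be the cells of a colouring. Call a set of states \emph{proper} if it contains no two distinct points of one cell. Call $x$ \emph{good} for a stationary $\pi$ if $\MM^\pi_x$ is finite and the set of visited states is proper $\PP^\pi_x$-a.s. Every state is good for $\sigma$.

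\underline{Step 1.} Let $C$ be a cell and $\pi$ a stationary strategy. Let $\pi_u$ equal $\pi$ off $C$, and be given on $C$ by a representation $\psi_u$ of the kernel (\ref{tilt}). We claim that, if $x$ is good for $\pi$, then $\int\MM^{\pi_u}_xdu\le\MM^\pi_x$ and $x$ is good for $\pi_u$ for almost every $u$.

By the strong Markov property, $H(x,\cdot)$-almost every $y\in C$ is good for $\pi$. For such $y$ we have $q^\pi(y,C)=0$. By Lemma \ref{L2}, $\RR_{y,\psi_u(y)}=0$ and $\MM^{\pi_u}_y=\NN_{y,\psi_u(y)}$ for almost every $u$, and hence $\int\MM^{\pi_u}_ydu\le\MM^\pi_y$. Formula (\ref{entr}) gives the inequality at $x$. In particular, $\MM^{\pi_u}_x$ is finite for almost every $u$.

It remains to show that the trajectory is proper under $\int\PP^{\pi_u}_xdu$. Its initial piece, up to the entrance to $C$, has the same law as under $\pi$, and so is proper. Suppose that this piece ends at a good $y\in C$. Then an action $a$ is drawn from $\tilde\pi(\cdot|y)$, and independent excursions with law $\PP_{y,a}$ follow until one of them does not return. Since $\tilde\pi(\cdot|y)\ll\pi(\cdot|y)$, the joint law of the initial piece and any one excursion is absolutely continuous with respect to the joint law, under $\pi$, of the initial piece and the first excursion. So their union is proper.

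Finally we compare two excursions. Fix a cell $C'$. Let $\nu$ be the subprobability law, under $\PP^\pi_y$, of the point of $C'$ visited by the first excursion. Let $\nu'\le\nu$ be the same law restricted to the event of return. As $y$ is good, $\nu'\otimes\nu$ is concentrated on the diagonal. So either $\nu'=0$, or $\nu$ is concentrated at one point. The same alternative then holds under $\PP_{y,a}$ for $\pi(\cdot|y)$-almost every $a$. The earlier of any two excursions returns, so in either case the two do not visit different points of $C'$. There are countably many cells, and the claim follows.

\underline{Step 2.} Apply Step 1 to $C_1,C_2,\dots$ in turn, with independent uniform variables. This gives random strategies $\sigma_0=\sigma,\sigma_1,\sigma_2,\dots$. By induction, each $x$ is almost surely good for $\sigma_k$, and $\E\,\MM^{\sigma_k}_x\le\MM^\sigma_x$. The limit $\varphi$ is deterministic everywhere, and equals $\sigma_k$ outside $\bigcup_{l>k}C_l$. Lemma \ref{L1}(a) and Fatou's lemma give (\ref{exact}). In an absorbing MDP, equality follows from Lemma \ref{L1}(b).

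\medskip
(b) Put $P:=\frac1{28}\sum_{n\ge1}n^{-2}Q^n$. Then $P(x,\X)\le1/2$. Since
\[
\sum_{i=1}^{n-1}\frac1{i^2(n-i)^2}\le\frac8{n^2}\sum_{i\ge1}\frac1{i^2}\le\frac{14}{n^2},
\]
we have $P^2\le P/2$. Take the stopping model of $P$. The assertion about null sets is clear, and for every $\varphi$
\begin{equation}\label{c1}
P\le K_\varphi\le\sum_{n\ge1}P^n\le2P .
\end{equation}

Suppose that a mixture satisfies (\ref{exact}). By Lemma \ref{L1}(b) equality holds, so Lemma \ref{L4} applies to every bounded $h$. Let $\rho(x,y):=\mathbb P(\varphi(x)\ne\varphi(y))$, which is a jointly Borel pseudometric. Fix $x$ and take $h=1_\Gamma$ with $\Gamma:=\{y\ne x:\rho(x,y)<1/3\}$. By (\ref{c1}),
\[
0=\E\int_\Gamma g(x)g(y)K_\varphi(x,dy)\ge\int_\Gamma\big[(1-\rho(x,y))-2\rho(x,y)\big]P(x,dy).
\]
The last integrand is positive, so $P(x,\Gamma)=0$.

The map $\varphi$ is ${\cal F}_0\otimes{\cal B}(\X)$-measurable for some countably generated ${\cal F}_0\subseteq{\cal F}$. Since $L^1(\Xi,{\cal F}_0,\mathbb P)$ is separable, so is $(\X,\rho)$. Hence $\X$ has a countable Borel partition into sets $C_k$ of $\rho$-diameter at most $1/4$. For $x\in C_k$ we obtain $P(x,C_k\setminus\{x\})=0$. Thus $Q$ is colourable, a contradiction. \qed

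\pf{ of Lemma \ref{L5}} For a cost $f$ with values in $[0,1]$, let
\[
D_f(y,a):=f(y,a)+\int V^\pi_f(z)p(dz|y,a)-V^\pi_f(y).
\]
Then $|D_f|\le L$ and $\int D_f(y,a)\pi(da|y)=0$. Telescoping gives, for every stationary $\pi'$,
\begin{equation}\label{d1}
V^{\pi'}_f(x)-V^\pi_f(x)=\int D_f\,d\MM^{\pi'}_x .
\end{equation}
(These facts do not require $\A$ to be finite.)

Let $\pi^a$ use the action $a$ on $C$ and $\pi$ elsewhere. For $y\in C$ put $g_a(y):=G_{\pi^a}(y,C)\in[1,L]$. Let $\omega(\cdot|y)$ be the probability vector proportional to $\pi(a|y)/g_a(y)$. Then $\sum_a\omega(a|y)g_a(y)D_f(y,a)=0$. For $u=1,\dots,d$ put
\[
\psi_u(y):=\min\{a:\ \omega(1|y)+\dots+\omega(a|y)\ge u/d\}.
\]
The proportion of indices $u$ with $\psi_u(y)=a$ is within $1/d$ of $\omega(a|y)$. Hence
\begin{equation}\label{d2}
\Big|\frac1d\sum_ug_{\psi_u(y)}(y)D_f(y,\psi_u(y))\Big|\le\frac{nL^2}d .
\end{equation}

Partition $C$ according to the values of all $\psi_u(y)$ and all $\lfloor dD_{f_j}(y,a)\rfloor$. There are at most $b$ parts. For $i=1,\dots,d+1$ put
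\[
C^i:=\{y\in C:\ v_{C\setminus C'(y)}(y)\le d^{-i}\}.
\]
Let $\pi_{i,u}$ use $\psi_u$ on $C^i$ and $\pi$ elsewhere. Then (a) holds.

Fix $f=f_j$ and $i\le d$, and let $e_i(x):=|d^{-1}\sum_uV^{\pi_{i,u}}_f(x)-V^\pi_f(x)|\le L$. Take $y\in C^{i+1}$, and write $C'=C'(y)$ and $a=\psi_u(y)$. Let $\tau$ be the first entrance time to $C\setminus(C'\cap C^i)$. On that set $v_{C\setminus C'}>d^{-i}$, while $v_{C\setminus C'}(y)\le d^{-i-1}$. By the supermartingale inequality, the event $\{\tau<\infty\}$ has probability at most $1/d$ from $y$ under every strategy.

Before $\tau$, the strategies $\pi_{i,u}$ and $\pi^a$ coincide. Let $g'\le L$ be their common expected number of visits to $C$ before $\tau$. Then $|g_a(y)-g'|\le L/d$. At each of these visits the value of $D_f$ is within $1/d$ of $D_f(y,a)$. The time from $\tau$ onwards contributes at most $L^2/d$ to (\ref{d1}), and the states outside $C^i$ contribute nothing. Therefore
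\[
\big|V^{\pi_{i,u}}_f(y)-V^\pi_f(y)-g_a(y)D_f(y,a)\big|\le\frac Ld+\frac{2L^2}d\le\frac{3L^2}d .
\]
With (\ref{d2}), this gives $e_i\le(n+3)L^2/d$ on $C^{i+1}$. Applying (\ref{entr}) to the set $C^i$, we get for every $x$
\[
e_i(x)\le\int_{C^i}e_i(y)G_\pi(x,dy)\le\frac{(n+3)L^2}dG_\pi(x,C)+L\,G_\pi(x,C^i\setminus C^{i+1}).
\]
The sets $C^i\setminus C^{i+1}$ are disjoint. Averaging over $i=1,\dots,d$ proves (b). \qed

\pf{ of Theorem \ref{T3}} \underline{Step 1.} We reduce the model to finitely many actions. The vector
\[
\Phi(x,a):=\Big(r_j(x,a)+\int V^\sigma_{r_j}(y)p(dy|x,a)\Big)_{j=0}^J
\]
lies in $[0,L]^{J+1}$. Partition this cube into $n:=\lceil4L^2/\eps\rceil^{J+1}$ cubes $I_i$ of side at most $\eps/(4L)$. Put $\alpha_i(x):=\sigma(\{a:\Phi(x,a)\in I_i\}|x)$. By Proposition \ref{P2}(b), there are Borel maps $a_i:\X\to\A$ with $\Phi(x,a_i(x))\in I_i$ whenever $\alpha_i(x)>0$. By (\ref{d1}), replacing $\sigma$ with $\sum_i\alpha_i(x)\delta_{a_i(x)}$ changes each total cost by at most $\eps/4$.

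Now regard the index $i$ as the action. Markov strategies of the new model give Markov strategies of the old one, so the bound $L$ persists. Deterministic stationary strategies carry over in the same way. Thus we may assume that $\A=\{1,\dots,n\}$, and we need an error of at most $3\eps/4$.

\underline{Step 2.} We fix the constants. Choose $d\ge2$ so large that $\delta:=(n+4)L^2/d$ satisfies $\delta\le1/2$ and $2L\delta\le\eps/4$. Put $\theta:=d^{-d}/2$, so that $L\theta\le\eps/4$. Put
\[
\ell:=\lceil L/\theta\rceil,\qquad\kappa:=\ell n^\ell,\qquad t^*:=\lceil4L\kappa^2/(\theta\eps)\rceil .
\]
All these numbers depend only on $L$, $J$ and $\eps$. Define the kernel $S:=\sum_{l=0}^{\ell-1}\big(\sum_ap(\cdot|\cdot,a)\big)^l$. Then $S(x,\X)\le\kappa$. Every strategy has $\PP^\pi_x(X_\ell\in\X)\le L/\ell\le\theta$, and therefore
\begin{equation}\label{e1}
v_B(x)\le S(x,B)+\theta\qquad\mbox{for all $x$ and $B$}.
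\end{equation}

\underline{Step 3.} Given a finite Borel partition ${\cal C}=\{C_1,\dots,C_s\}$ of $\X$, we construct a finite mixture and a refinement ${\cal C}^+$ of $\cal C$.

Put $Z_k:=\bigcup_{l>k}C_l$ and $\sigma_0:=\sigma$. At stage $k=1,\dots,s$, apply Lemma \ref{L5} to $\sigma_{k-1}$, $C_k$ and the costs $r_0,\dots,r_J,1_{Z_k}$. Let $\sigma_k$ be one of the $d^2$ resulting strategies, chosen uniformly. Fix $x$, and put $m_k:=\E\,G_{\sigma_{k-1}}(x,C_k)$ and $z_k:=\E\,G_{\sigma_k}(x,Z_k)$. For the last cost, Lemma \ref{L5}(b) gives $z_k\le z_{k-1}-m_k+\delta m_k$. Hence $\sum_km_k\le2z_0\le2L$. For the other costs it then gives
\[
|\E\,V^{\sigma_s}_{r_j}(x)-V^\sigma_{r_j}(x)|\le\delta\sum_km_k\le\eps/4 .
\]

At most $d^{2s}$ partitions of $C_k$ occur over all outcomes of the lotteries. Let ${\cal C}^+$ be obtained by taking their common refinement in each $C_k$. It has at most $s\,b^{d^{2s}}$ cells. Write ${\cal C}(y)$ and ${\cal C}^+(y)$ for the cells containing $y$, and put
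\[
B:=\{y:\ S(y,{\cal C}(y)\setminus{\cal C}^+(y))>\theta\}.
\]
If $y\in C_k\setminus B$, then in every outcome $C'(y)\supseteq{\cal C}^+(y)$, so $v_{C_k\setminus C'(y)}(y)\le2\theta=d^{-d}$ by (\ref{e1}). By Lemma \ref{L5}(a), $\sigma_s$ is deterministic outside $B$. Let $\varphi$ equal $\sigma_s$ outside $B$ and use the action $1$ on $B$. By (\ref{entr}), this changes each total cost by at most $Lv_B(x)$. We have obtained a mixture of $d^{2s}$ equally likely deterministic stationary strategies with
\begin{equation}\label{e2}
|\E\,V^\varphi_{r_j}(x)-V^\sigma_{r_j}(x)|\le\eps/2+L\,S(x,B)\qquad\mbox{for all $x$ and $j$}.
\end{equation}

\underline{Step 4.} Put ${\cal C}_1:=\{\X\}$ and ${\cal C}_{t+1}:={\cal C}_t^+$ for $t=1,\dots,t^*$. Each application of Step 3 starts again from $\sigma$, and gives a mixture and a set $B_t$.

For fixed $y$, the sets ${\cal C}_t(y)\setminus{\cal C}_{t+1}(y)$ are disjoint. So $y$ belongs to at most $\kappa/\theta$ of the sets $B_t$. Consequently $\sum_tS(x,B_t)\le\kappa^2/\theta$ for every $x$. Choose $t$ uniformly from $\{1,\dots,t^*\}$ and use the $t$-th mixture. By (\ref{e2}), the error is at most
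\[
\frac\eps2+\frac{L\kappa^2}{\theta t^*}\le\frac{3\eps}4 .
\]
Finally, ${\cal C}_t$ has at most $s_t$ cells, where $s_1:=1$ and $s_{t+1}:=s_tb^{d^{2s_t}}$. So all probabilities in the final mixture are multiples of $1/N$, with $N:=t^*d^{2s_{t^*}}$. Listing the strategies with repetitions completes the proof. \qed

\pf{ of Theorem \ref{T4}} (a) Let $\X$ be the space of infinite subsets of $\mathbb N$. Put $x':=x\setminus\{\min x\}$ and $P(x,\cdot):=\frac12\delta_{x'}$. Then $\MM^\sigma_x(\{(x',0)\})=1/8$ for every $x$.

Given a countable mixture and $\delta>0$, select finitely many of its strategies with total probability at least $1-\delta$. By Proposition \ref{P2}(c), there is an $x$ such that $\varphi(x)=\varphi(x')$ for each selected $\varphi$. Started at $x$, such a strategy either stops at once or does not stop at $x'$. Hence $\E\,\MM^\varphi_x(\{(x',0)\})\le\delta$. As $\delta$ is arbitrary, (a) follows.

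\medskip
(b) Let $\X:=(\mathbb R/2\pi\mathbb Z)^5$ with the normalized Lebesgue measure. Let $F:=\int_0^\infty e^{-20t}e^{t\nabla^2}dt$ be the resolvent of the heat semigroup. It is a positive convolution kernel of mass $1/20$, with Fourier multiplier $\hat F(k)=1/(20+|k|^2)$, $k\in\mathbb Z^5$. Take the stopping model of $P:=\beta F$, where $\beta:=1/400$.

Let $h_0,\dots,h_{10}$ be the functions $1$, $\cos x_i$, $\sin x_i$ ($1\le i\le5$), and let $h_{11}:=-\frac1{11}\sum_{j\le10}h_j$. Put
\[
r_j(x,a):=\tfrac14\big[r_{h_j}(x,a)+2p(\{\Delta\}|x,a)\big]\in[0,1].
\]
The total of $p(\{\Delta\}|x,a)$ equals $1$ under every strategy. Suppose that a mixture satisfies the inequalities in (b). Then $\E\,V^\varphi_{r_{h_j}}\le0$ for all $j$, and the choice of $h_{11}$ forces equality. So Lemma \ref{L4} applies to every $h$ in the span of $h_0,\dots,h_{10}$.

For each $x$, apply it to $h(y)=\sum_i(2-2\cos(x_i-y_i))$, which lies in this span and vanishes at $x$. Integrating over $x$, we obtain
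\begin{equation}\label{f1}
\E\,\langle g,{\cal L}(K_\varphi)g\rangle=0,\qquad\mbox{where}\quad{\cal L}(K):=\sum_{i=1}^5(2K-\chi_iK\bar\chi_i-\bar\chi_iK\chi_i).
\end{equation}
Here $\chi_i$ is multiplication by $\exp(\sqrt{-1}\,x_i)$, and inner products and norms are those of $L^2(\X)$. We show that the quadratic form in (\ref{f1}) is positive for every $\varphi$.

Write $K_\varphi=\beta F+\beta^2FBF$, where $B:=\varphi\sum_{n\ge0}(P\varphi)^n$ has operator norm at most $2$. Let $e_i$ be the unit vectors and $u:=20+|k|^2$. The operator ${\cal L}(F)$ has the multiplier
\begin{align*}
\sum_{i=1}^5\big[2\hat F(k)-\hat F(k+e_i)-\hat F(k-e_i)\big]
&=\frac{10}{u(u+1)}-\sum_{i=1}^5\frac{8k_i^2}{(u+1)((u+1)^2-4k_i^2)}\\
&\ge\frac1{u(u+1)}\Big[10-\frac{8u^2}{(u-1)^2}\Big]\ge\frac1{2u^2}.
\end{align*}
We used $\sum_ik_i^2\le u$ and $u\ge20$. Thus $\langle g,{\cal L}(F)g\rangle\ge\frac12\|Fg\|^2$.

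Next, $\hat F(k\pm e_i)\le2\hat F(k)$, so both $\|F\chi_ig\|$ and $\|F\bar\chi_ig\|$ are at most $2\|Fg\|$. Since $F$ is self-adjoint,
\[
|\langle g,{\cal L}(FBF)g\rangle|\le5(4+8+8)\|Fg\|^2=100\|Fg\|^2 .
\]
Therefore $\langle g,{\cal L}(K_\varphi)g\rangle\ge(\beta/2-100\beta^2)\|Fg\|^2$. This is positive, because $|g|=1$ and $F$ is injective. We have reached a contradiction with (\ref{f1}). \qed

\end{document}
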